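# SCENARIO APPROXIMATION OF ROBUST CONVEX PROGRAMS FROM REVERSIBLE MARKOV DATA, WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible robust programs with a continuous convex objective on a compact convex subset of $\mathbb R^d$, when the random constraint is observed along a stationary reversible Markov chain. The constraint sets are closed and convex, and otherwise arbitrary. From $n$ consecutive constraints we construct a decision whose cost does not exceed the optimal value, and which violates one of the next $\ell$ constraints with probability at most $C(\ell/n)^c$. The constants $C,c>0$ depend only on $d$. The chain is unknown and may be hidden, and neither mixing nor ergodicity is assumed. The usual scenario solution admits no such bound, already in the plane, and no procedure does if reversibility is dropped. The best exponent is at most $1/2$; the one obtained here is very small. The main tool is a Liouville-type theorem for measure-valued functions of a reversible chain, tested on semialgebraic sets.

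*2020 Mathematics Subject Classification.* 90C15, 90C34, 60D05, 60J05, 52A35, 14P10.

*Key words and phrases.* Robust optimization, scenario approach, random convex set, essential intersection, reversible Markov chain, centerpoint.

## 1. Introduction

Let $K\subseteq\mathbb R^d$ be compact and convex, let $h:K\to\mathbb R$ be continuous and convex, and let $\Gamma$ be a random closed convex subset of $\mathbb R^d$, defined on a probability space $(\mathsf S,\pi)$. We are interested in the robust program

$$\min h(x)\quad\text{subject to}\quad x\in K\cap\wedge(\Gamma),\tag{1.1}$$

where $\wedge(\Gamma)=\{x: x\in\Gamma(u)\text{ for }\pi\text{-almost all }u\}$ is the *essential intersection* of $\Gamma$. The program is assumed to be feasible, and its value is denoted by $v$. When only observations $\Gamma_1,\dots,\Gamma_n$ of $\Gamma$ are available, one usually minimizes $h$ on $K\cap\Gamma_1\cap\dots\cap\Gamma_n$. This is the *scenario program*, and its value $v_n$ is at most $v$.

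For independent observations, Calafiore and Campi [6] proved that the scenario solution violates the next constraint with probability at most $d/(n+1)$; see also [7]. Their bound holds for every distribution and for arbitrary convex sets. Its proof rests on exchangeability, which a time series seldom has.

Hess, Seri and Choirat [14] argued that scenario approximations should be fed with real, dependent data. They represented $\wedge(\Gamma)$ as an intersection along an ergodic orbit and deduced the convergence of scenario solutions; see also [18]. These results are asymptotic and do not say how reliable a decision based on $n$ observations is. Finite-sample results for dependent data generally involve mixing coefficients, as in [3], or the capacity of the class of constraints, as in [16]. Mixing coefficients are rarely known, and convex constraints can have infinite Vapnik–Chervonenkis dimension as soon as $d=2$.

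We show that reversibility can replace exchangeability. Suppose that $\Gamma_t=\Gamma(S_t)$, where $(S_t)$ is a stationary reversible Markov chain with marginal $\pi$. Our main result (Theorem 5.1) gives, for $1\le\ell\le n$, a decision $\hat x=\hat x(\Gamma_1,\dots,\Gamma_n)\in K$ such that

$$h(\hat x)\le v_n\le v\quad\text{a.s.},\qquad \mathbb P\big(\hat x\notin\Gamma_{n+1}\cap\dots\cap\Gamma_{n+\ell}\big)\le C\,(\ell/n)^{c},\tag{1.2}$$

where $C$ and $c>0$ depend only on $d$. The procedure uses no information on the chain. It needs no Slater point, no regularity of $\Gamma$ and no tolerance on the constraints. The guarantee concerns the continuation of the observed sequence. Nothing similar is possible for an independent draw from $\pi$, since the chain may be constant.

The closest earlier result is one-dimensional. Chikina, Frieze and Pegden [9] showed that the initial value of a real function along a stationary reversible trajectory is an $\varepsilon$-outlier with probability at most $\sqrt{2\varepsilon}$, whatever the mixing time. This yields a bound of order $n^{-1/2}$ for interval constraints. Prediction along a random walk was studied earlier by Aldous and Vazirani [1]. We know of no earlier bound such as (1.2) for general convex constraints in dimension two or more.

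The passage to dimension two meets a real obstacle. Once a coordinate has been computed from past data, the corresponding slices of later constraints no longer form a reversible sequence. They can even encode the elapsed time, and for this reason the scenario solution may fail with probability close to $1/2$ (Proposition 5.5). Our procedure computes several points at widely separated time scales and interpolates between them. We prove that, as far as semialgebraic tests can tell, these points are conditionally independent given the current state. Convexity then lets us insert, between the true constraints and the interpolated ones, polyhedral constraints to which the one-dimensional argument applies.

Section 2 collects the preliminaries. Section 3 contains the Liouville-type theorem and its consequences for reversible chains. In Section 4 we construct a procedure that predicts a point of the next convex set. Section 5 applies it to (1.1) and examines the limits of the result.

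## 2. Definitions and preliminaries

The letters $C,c,\kappa$ denote positive constants that may change from line to line. They depend on dimensions and on the semialgebraic families involved, but never on a Markov chain or a measure.

Let $(S_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space $\mathsf S$, with marginal $\pi$ and transition kernel $P$. It is *reversible* if $(S_0,S_1)$ and $(S_1,S_0)$ have the same law. In that case the chain run backwards also has kernel $P$. Let $(\xi_t)$ be independent uniform variables on $[0,1]$, independent of the chain. We call $e_t=(S_{t-1},S_t,\xi_t)$ an *edge*. A function of an edge is *symmetric* if it is unchanged when the two states are exchanged. If the chain is reversible and $\varphi$ is symmetric, then

$$\text{given }S_t,\ \ (\varphi(e_{t-i}))_{i\ge0}\text{ and }(\varphi(e_{t+1+i}))_{i\ge0}\text{ are independent and have the same law.}\tag{2.1}$$

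Random closed sets are measurable for the Effros $\sigma$-field. We write $\mathcal K_D$ for the space of nonempty compact convex subsets of $\mathbb R^D$.

**Definition 2.1.** A sequence $(\Theta_t)$ of $\mathcal K_D$-valued random variables is *admissible* if the following conditions hold.

(a) It has the law of $(G(e_t))$, for some stationary reversible chain and some symmetric Borel map $G$.

(b) Any finite number of its terms have a common point almost surely.

**Lemma 2.2.** *Let the chain be stationary and reversible, and let $B\ge1$. Suppose that $\Theta_i\in\mathcal K_D$ is a fixed Borel function of the path $(e_t)_{(i-1)B<t\le iB}$, invariant under reversal of this path. Then $(\Theta_i)$ satisfies* (a).

*Proof.* The chain $(S_{iB})$ is reversible. Given this chain, the $\Theta_i$ are independent, and the law of $\Theta_i$ depends only on $(S_{(i-1)B},S_{iB})$. The triples $(S_0,S_B,\Theta_1)$ and $(S_B,S_0,\Theta_1)$ have the same law, so this conditional law has a symmetric version. Realize it as a function of a uniform variable. $\square$

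A *centerpoint* of a list of $N$ points of $\mathbb R^D$ is a point $q$ such that every closed halfspace containing $q$ contains at least $N/(D+1)$ terms of the list. The centerpoints form a nonempty compact subset of the convex hull of the list [17, Section 1.4]. *The* centerpoint will mean the lexicographically smallest one. It is a semialgebraic function of the list.

A *semialgebraic family* in $\mathbb R^D$ is a class $\mathcal F=\{F_a:a\in\mathbb R^r\}$ such that $\{(a,z):z\in F_a\}$ is semialgebraic. By the Tarski–Seidenberg theorem [4], any class defined from such families by a first-order formula is again one. For a finite signed measure $\mu$ we put $\|\mu\|_{\mathcal F}=\sup_{F\in\mathcal F}|\mu(F)|$, and $\|\mu\|$ denotes the supremum over all Borel sets.

For $F\subseteq\mathbb R^D$ and $z\in\mathbb R^{D-1}$, the *fiber* of $F$ over $z$ is $F[z]=\{y:(z,y)\in F\}$. We call $F$ a *lower set* if $y\in F[z]$ and $y'<y$ imply $y'\in F[z]$. The fibers of lower sets over a given point are totally ordered by inclusion.

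The next two lemmas are standard. For the first, see [8]; for halfspaces, the second is in [5].

**Lemma 2.3.** *For every semialgebraic family $\mathcal F$ in $\mathbb R^D$ there are a semialgebraic family $\mathcal F^\sharp$ and a constant $\kappa$ with the following property. Given $N\ge2$ members of $\mathcal F$, one can partition $\mathbb R^D$ into at most $N^\kappa$ members of $\mathcal F^\sharp$, each of which is contained in or disjoint from each given set.*

*Proof.* We use induction on $D$, the case $D=0$ being trivial. The fibers of members of $\mathcal F$ have a bounded number of boundary points. Hence we can attach to each member a bounded number of real functions on $\mathbb R^{D-1}$, jointly semialgebraic in the point and the parameter, whose values at $z$ include the boundary of the fiber over $z$.

Let $F$ range over the given sets, and let $g,g'$ range over their functions and the constants $\pm\infty$. Apply the induction hypothesis to the $O(N^3)$ sets
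$$\{g<g'\},\qquad\{z:g(z)\in F[z]\},\qquad\{z:(g(z),g'(z))\subseteq F[z]\}.$$
Over each resulting cell the functions are in a fixed order. Their graphs, and the open bands between consecutive graphs, form the required partition. $\square$

In particular, if $E$ is a Boolean combination of $N\ge2$ members of $\mathcal F$, then

$$|\mu(E)|\le N^\kappa\|\mu\|_{\mathcal F^\sharp}.\tag{2.2}$$

**Lemma 2.4.** *For every semialgebraic family $\mathcal F$ there are a semialgebraic family $\mathcal F^\flat$ and a constant $\kappa$ with the following property. For each probability measure $\mu$ and each $0<\varepsilon\le1/2$, there is a list of at most $\varepsilon^{-\kappa}$ pairs $(L^-,L^+)$ of members of $\mathcal F^\flat$, with $\mu(L^+\setminus L^-)\le\varepsilon$, such that every $F\in\mathcal F$ satisfies $L^-\subseteq F\subseteq L^+$ for some pair of the list. If $\mathcal F$ consists of lower sets, so does $\mathcal F^\flat$.*

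Such a list is called a list of *$\varepsilon$-brackets* for $\mu$.

*Proof.* Apply Lemma 2.3, in the parameter space, to the family of sets $\{a:z\in F_a\}$. For each possible nonempty cell $U$, put $L_U^-=\bigcap_{a\in U}F_a$ and $L_U^+=\bigcup_{a\in U}F_a$. These sets form $\mathcal F^\flat$.

The differences $L_U^+\setminus L_U^-$ form a semialgebraic family, which has finite Vapnik–Chervonenkis dimension. By the $\varepsilon$-net theorem [17, Chapter 10], some set of at most $C\varepsilon^{-2}$ points meets every difference of measure greater than $\varepsilon$. Partition the parameter space with respect to these points. For a cell $U$ of this partition, none of the points lies in $L_U^+\setminus L_U^-$. Hence this difference has measure at most $\varepsilon$. $\square$

Below, lists of brackets, finite sets of points and near-maximizers are chosen as functions of one or two states. Each is described by a vector of fixed length subject to a Borel condition. The Jankov–von Neumann theorem [15, Theorem 18.1] gives universally measurable choices, which are Borel outside a null set. Norms such as $\|\cdot\|_{\mathcal F}$ are likewise universally measurable. We use these facts without further comment.

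## 3. Reversible chains and semialgebraic sets

Throughout this section the chain is stationary and reversible.

### 3.1. A Liouville-type theorem

For a probability kernel $\rho=(\rho_u)_{u\in\mathsf S}$ from $\mathsf S$ to $\mathbb R^D$, put $(P\rho)_u=\int\rho_v\,P(u,dv)$. We say that $\rho$ is *$\eta$-harmonic* if $\|\rho_u-(P\rho)_u\|\le\eta$ for all $u$.

**Theorem 3.1.** *For every semialgebraic family $\mathcal F$ in $\mathbb R^D$ there exist $C,c>0$ such that, for every stationary reversible chain and every $\eta$-harmonic kernel $\rho$,*
$$\mathbb E\,\|\rho_{S_0}-\rho_{S_1}\|_{\mathcal F}\le C\eta^{c}.$$

**Remark 3.2.** The conclusion is false in total variation. Take the random walk on a regular graph of large degree and large girth, with vertices placed in $\mathbb R$, and $\rho_u=M^{-1}\sum_{t<M}P^t(u,\cdot)$. For $D=1$, the idea behind the theorem is close to the proof by Deroin, Kleptsyn, Navas and Parwani [11, Lemma 4.1] that a symmetric random walk on the increasing homeomorphisms of the line, without a global fixed point, has no stationary probability measure.

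*Proof of Theorem 3.1.* We use induction on $D$, the case $D=0$ being trivial. A bar denotes the projection of a measure on $\mathbb R^{D-1}$. The kernel $\bar\rho$ is also $\eta$-harmonic.

*Step 1: reduction to lower sets.* The fibers of a member $F$ of $\mathcal F$ have a bounded number of connected components. The indicator function of the $i$-th component is the difference of the indicator functions of two downward closed subsets of $\mathbb R$. Thus $1_F$ is a signed sum of a bounded number of indicator functions of lower sets, taken from a semialgebraic family. We may therefore assume that $\mathcal F$ consists of lower sets and contains $\emptyset$.

Write $u=S_0$, $v=S_1$ and $\mu=\rho_v-\rho_u$. The pair $(u,v)$ is exchangeable. So it suffices to bound $\mathbb E\,\mu(F)$ from above, for an arbitrary measurable choice $F=F(u,v)\in\mathcal F$.

Let $\mathcal G$ be the family of sets $\{z:L[z]\subsetneq L'[z]\}$, with $L,L'\in\mathcal F^\flat$. Let $\mathcal H$ consist of the members of $\mathcal G^\sharp$ and the differences of two members of $(\mathcal G^\sharp)^\flat$. These are semialgebraic families in $\mathbb R^{D-1}$. We fix $\kappa$ large enough for all the applications of Lemmas 2.3 and 2.4 below.

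*Step 2: remote states.* Fix $0<\varepsilon\le1/2$, put $k=\lceil1/\varepsilon\rceil$, and let $M$ be a positive integer. Given $(u,v)$, let $W_0,\dots,W_k$ be independent with law $M^{-1}\sum_{t<M}P^t(u,\cdot)$. By reversibility, $(W_j,u,v)$ has the law of $(S_0,S_T,S_{T+1})$, where $T$ is independent of the chain and uniform on $\{0,\dots,M-1\}$. The induction hypothesis and the triangle inequality give

$$\mathbb E\|\bar\rho_{W_j}-\bar\rho_u\|_{\mathcal H}\le\beta,\qquad\mathbb E\|\bar\rho_{W_j}-\bar\rho_v\|_{\mathcal H}\le\beta,\qquad\text{where }\beta=CM\eta^c.\tag{3.1}$$

Next, let $H(w)\subseteq\mathbb R^D$ be a Borel set depending measurably on a state $w$, and put $g_t=\rho_{S_t}(H(S_0))\in[0,1]$. For $t\ge0$ we have $|\mathbb E(g_{t+1}\mid S_0,\dots,S_t)-g_t|\le\eta$, whence
$$\mathbb E(g_{t+1}-g_t)^2\le\mathbb Eg_{t+1}^2-\mathbb Eg_t^2+2\eta.$$
Averaging over $t<M$ yields

$$\mathbb E\,|\mu(H(W_j))|\le\gamma,\qquad\text{where }\gamma=(M^{-1}+2\eta)^{1/2}.\tag{3.2}$$

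For each state $w$, choose a list of $\varepsilon$-brackets of $\mathcal F$ for $\rho_w$. Let $L_j$ be the upper set of the first bracket in the list of $W_j$ that encloses $F$. Thus $F\subseteq L_j$ and $\rho_{W_j}(L_j\setminus F)\le\varepsilon$. With $L=L_1\cap\dots\cap L_k$ we have

$$\mu(F)\le\mu(L)+\rho_u(L\setminus F).\tag{3.3}$$

*Step 3: the last term of (3.3).* Given $(u,v,W_1,\dots,W_k)$, the mean of $\rho_{W_0}$ is $M^{-1}\sum_{t<M}(P^t\rho)_u$. This measure is within $M\eta$ of $\rho_u$. Hence
$$\mathbb E\rho_u(L\setminus F)\le M\eta+\mathbb E\rho_{W_0}(L\setminus F)\le M\eta+\varepsilon+\mathbb E\rho_{W_0}(L\setminus L_0).$$

For $0\le i\le k$, let $B_i$ be the set of $z$ such that $L_i[z]\subsetneq L_j[z]$ for all $j\ne i$. Since the fibers are totally ordered, $L\setminus L_0\subseteq B_0\times\mathbb R$. The sets $B_i$ are disjoint, and they are exchangeable given $(u,v)$. So $\mathbb E\bar\rho_u(B_0)\le1/(k+1)\le\varepsilon$. Moreover $B_0$ is an intersection of $k$ members of $\mathcal G$. By (2.2) and (3.1), $\mathbb E\bar\rho_{W_0}(B_0)\le\varepsilon+k^\kappa\beta$. Therefore

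$$\mathbb E\rho_u(L\setminus F)\le2\varepsilon+M\eta+k^\kappa\beta.\tag{3.4}$$

*Step 4: the term $\mu(L)$.* By Lemma 2.3, $\mathbb R^{D-1}$ splits into at most $k^\kappa$ members of $\mathcal G^\sharp$, on each of which the fibers of $L_1,\dots,L_k$ are in a fixed order. Over each such cell, $L$ coincides with one of the $L_j$. Thus
$$|\mu(L)|\le k^\kappa\sum_{j=1}^k\ \sup_{A\in\mathcal G^\sharp}\big|\mu\big(L_j\cap(A\times\mathbb R)\big)\big|.$$

Put $\varepsilon'=\varepsilon k^{-\kappa-1}$. For each state $w$, choose a list of $\varepsilon'$-brackets of $\mathcal G^\sharp$ for $\bar\rho_w$. If $(A^-,A^+)$ is a bracket in the list of $W_j$ that encloses $A$, then
$$\begin{aligned}\big|\mu(L_j\cap(A\times\mathbb R))\big|&\le\big|\mu(L_j\cap(A^+\times\mathbb R))\big|+(\bar\rho_u+\bar\rho_v)(A^+\setminus A^-)\\&\le\big|\mu(L_j\cap(A^+\times\mathbb R))\big|+2\varepsilon'+\|\bar\rho_{W_j}-\bar\rho_u\|_{\mathcal H}+\|\bar\rho_{W_j}-\bar\rho_v\|_{\mathcal H}.\end{aligned}$$
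The set $L_j\cap(A^+\times\mathbb R)$ belongs to a list of at most $(\varepsilon\varepsilon')^{-\kappa}$ sets that depends only on $W_j$. We apply (3.2) to each set of this list and use (3.1). This gives

$$\mathbb E|\mu(L)|\le k^{\kappa+1}\big((\varepsilon\varepsilon')^{-\kappa}\gamma+2\varepsilon'+2\beta\big).\tag{3.5}$$

*Step 5: choice of $M$.* Let $M$ be the least integer such that $k^{\kappa+1}(\varepsilon\varepsilon')^{-\kappa}M^{-1/2}\le\varepsilon$. It is bounded by a fixed power of $1/\varepsilon$. By (3.3)–(3.5), there is a constant $\kappa'$ such that $\mathbb E\mu(F)\le C\varepsilon$ whenever $\eta\le\varepsilon^{\kappa'}$. This proves the theorem. $\square$

### 3.2. Points computed at separated time scales

Fix positive integers $J$ and $w_0$. For $j=1,\dots,J$, let $M_j$ and $N_j$ be positive integers such that
$$M_j\ge w_{j-1},\qquad\text{where }w_j=2M_j+N_j.$$
Let $T_1,\dots,T_J$ be independent of each other and of the edges, with $T_j$ uniform on $\{M_j+1,\dots,2M_j\}$. Given Borel maps $\Phi_j$ with values in $\mathbb R^D$, put

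$$p_j=\Phi_j\big(e_t:\ -T_j-N_j<t\le-T_j\big),\qquad p=(p_1,\dots,p_J).\tag{3.6}$$

**Proposition 3.3.** *There are probability kernels $\rho^1,\dots,\rho^J$ such that $\lambda_u=\rho_u^1\otimes\dots\otimes\rho_u^J$ has the following property. Let $\mathcal F$ be a semialgebraic family in $(\mathbb R^D)^J$. Let $E$ be a random set, determined by the edges $e_\tau$ with $-w_0<\tau\le w_0$, which is always a Boolean combination of at most $N\ge2$ members of $\mathcal F$. Then, for $|t|\le w_0$,*
$$\big|\mathbb P(p\in E)-\mathbb E\,\lambda_{S_t}(E)\big|\le CN^\kappa\sum_{j=1}^Jw_{j-1}M_j^{-c},\tag{3.7}$$
*where $C,c,\kappa$ depend only on $D$, $J$ and $\mathcal F$.*

*Proof.* Let $\nu_u^j$ be the law of $\Phi_j(e_\tau:-N_j<\tau\le0)$ given $S_0=u$. Put
$$\rho^j=\frac1{M_j}\sum_{T=M_j+1}^{2M_j}P^T\nu^j.$$
This kernel is $1/M_j$-harmonic. Using additional independent randomness, draw $(p_1',\dots,p_J')$ from $\lambda_{S_t}$. We replace $p_j$ by $p_j'$, successively for $j=J,J-1,\dots,1$.

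Consider the $j$-th replacement, and write $w=w_{j-1}$. Condition on the edges $e_\tau$ with $\tau>-w$, on $T_1,\dots,T_{j-1}$, and on $p'_{j+1},\dots,p'_J$. This determines $E$ and $p_1,\dots,p_{j-1}$. The conditional law of $p_j'$ is $\rho^j_{S_t}$. By the Markov property and reversibility, the conditional law of $p_j$ is
$$\frac1{M_j}\sum_{T=M_j+1}^{2M_j}(P^{T-w}\nu^j)_{S_{-w}},$$
which is within $w/M_j$ of $\rho^j_{S_{-w}}$.

The section of $E$ in the $j$-th variable is a Boolean combination of at most $N$ members of a fixed semialgebraic family $\mathcal F_j$. By (2.2), the replacement changes the probability by at most
$$\frac w{M_j}+N^\kappa\,\mathbb E\big\|\rho^j_{S_{-w}}-\rho^j_{S_t}\big\|_{\mathcal F_j^\sharp}.$$
The times $-w$ and $t$ are at most $2w$ steps apart. By Theorem 3.1, the last expectation is at most $2CwM_j^{-c}$. Summing over $j$, and taking $c\le1$, gives (3.7). $\square$

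### 3.3. Records

The next lemma adapts the argument of [9] to functions that depend on a random parameter. Let $\varphi(z,e)$ be an extended-real-valued Borel function, symmetric in the edge $e$. For $m\ge1$, define random sets of parameter values by
$$\begin{aligned}R_t&=\{z:\varphi(z,e_t)>\varphi(z,e_\tau)\ \text{ for }t-m\le\tau<t\},\\R_t'&=\{z:\varphi(z,e_{t+1})>\varphi(z,e_\tau)\ \text{ for }t+1<\tau\le t+1+m\}.\end{aligned}$$

**Lemma 3.4.** *Let $Z$ be a random parameter and $\lambda$ a probability kernel. Assume that $|\mathbb P(Z\in E)-\mathbb E\lambda_{S_t}(E)|\le\beta$ for $(E,t)=(R_1,1)$, and also for $E=R_t\cap R_t'$ with $0\le t\le m+1$. Then*
$$\mathbb P(Z\in R_1)\le\beta+\Big(\beta+\frac2{m+2}\Big)^{1/2}.$$

*Proof.* Put $a(u,z)=\mathbb P(z\in R_t\mid S_t=u)$. By (2.1),
$$\mathbb E\lambda_{S_1}(R_1)=\iint a\,d\lambda_u\,d\pi,\qquad\mathbb E\lambda_{S_t}(R_t\cap R_t')=\iint a^2\,d\lambda_u\,d\pi.$$
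If $2\le t-s\le m+1$, then $R_s'$ and $R_t$ are disjoint, because they impose opposite strict inequalities between $\varphi(z,e_{s+1})$ and $\varphi(z,e_t)$. So $Z$ belongs to at most two of the $m+2$ sets $R_t\cap R_t'$ with $0\le t\le m+1$. It follows that $\iint a^2\le\beta+2/(m+2)$. The Cauchy–Schwarz inequality ends the proof. $\square$

When $\varphi$ does not depend on the parameter, one can take $\beta=0$.

## 4. Predicting a point of a random convex set

### 4.1. Statement of the result

**Theorem 4.1.** *For each $D\ge1$ there exist $C,c>0$ and Borel maps $A_n:(\mathcal K_D)^n\to\mathbb R^D$, $n\ge1$, with the following properties.*

(i) *If $x\in\Theta_1\cap\dots\cap\Theta_n$, then the first coordinate of $A_n(\Theta_1,\dots,\Theta_n)$ is at most that of $x$.*

(ii) *For every admissible sequence $(\Theta_t)$,*
$$\mathbb P\big(A_n(\Theta_1,\dots,\Theta_n)\notin\Theta_{n+1}\big)\le Cn^{-c}.$$

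Property (i) will control the cost in Section 5.

### 4.2. Piercing random simplices

We need a version for product measures of the point selection theorem of Alon, Bárány, Füredi and Kleitman [2], and we follow their proof. It relies on the colored Tverberg theorem of Živaljević and Vrećica [19], in the following form. There is an integer $r=r(D)$ such that any $D+1$ lists of $r$ points of $\mathbb R^D$ admit $D+1$ transversals, with pairwise disjoint sets of indices, whose convex hulls have a common point. Here a *transversal* takes one term from each list, and the points need not be distinct.

**Lemma 4.2.** *Let $\mu$ be a product of $D+1$ probability measures on $\mathbb R^D$, and let $0<\delta\le1/2$. There is a set $\mathcal N\subseteq\mathbb R^D$ of at most $\delta^{-\kappa}$ points, with $\kappa=\kappa(D)$, such that*
$$\mu\big\{(z_0,\dots,z_D):\operatorname{conv}(z_0,\dots,z_D)\cap\mathcal N=\emptyset\big\}\le\delta.$$

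*Proof.* Let $E$ be a Borel set of tuples with $\mu(E)>\delta$. Draw $r$ independent points from each factor of $\mu$. By Jensen's inequality, applied once for each factor, all the transversals belong to $E$ with probability at least $\delta^{r^{D+1}}$.

There are at most $r^{(D+1)^2}$ choices of indices for $D+1$ disjoint transversals. For each choice, the transversals are independent with law $\mu$. By the colored Tverberg theorem, $D+1$ independent tuples with law $\mu$ therefore belong to $E$ and have intersecting convex hulls with probability at least
$$\theta=r^{-(D+1)^2}\delta^{r^{D+1}}.$$

When $D+1$ compact convex sets in $\mathbb R^D$ intersect, the lexicographic minimum of their intersection is already that of the intersection of some $D$ of them. To see this, apply Helly's theorem to these sets and the convex set of lexicographically smaller points. By symmetry and Fubini's theorem, some point of $\mathbb R^D$ then lies in the convex hulls of a subset of $E$ of measure at least $\theta/(D+1)$.

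Apply this repeatedly to the set of tuples not yet pierced. After at most $1+(D+1)/\theta$ steps, that set has measure at most $\delta$. $\square$

### 4.3. Proof of Theorem 4.1

We use induction on $D$. By stationarity, we may number the observed sets so that the last one is $\Theta_0$ and the set to be predicted is $\Theta_1$. We may also assume that $\Theta_t=G(e_t)$ with $G$ symmetric.

For $D=1$, write $\Theta_t=[a_t,b_t]$ and output $\max_{-n<t\le0}a_t$. Property (i) is clear. By condition (b) of Definition 2.1, the output is almost surely at most $b_1$. It is smaller than $a_1$ with probability at most $(2/(n+2))^{1/2}$, by Lemma 3.4.

Assume the theorem in dimension $D$, and let $(\Theta_t)$ be admissible in $\mathbb R^{D+1}=\mathbb R^D\times\mathbb R$. Denote by $\operatorname{pr}$ the projection on $\mathbb R^D$. For an edge $e$, the function
$$f(z,e)=\inf\{y:(z,y)\in G(e)\}\in\mathbb R\cup\{+\infty\}$$
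is convex in $z$ and symmetric in $e$. We write $f_t=f(\cdot,e_t)$; this function depends only on $\Theta_t$. Fix $0<\varepsilon\le1/2$. We first construct a randomized procedure.

*Step 1: the procedure.* By the induction hypothesis, there is a procedure $A'$ in dimension $D$ that uses $n'\le\varepsilon^{-\kappa}$ sets and fails with probability at most $\varepsilon$. Put
$$m=\lceil\varepsilon^{-2}\rceil,\qquad w_0=2m+2,\qquad J=(D+1)^2.$$
We use the notation of Section 3.2, with $N_j=n'(2M_j+1)$. The integers $M_j\ge w_{j-1}$ will be fixed in Step 4.

For each $j$, cut the $N_j$ sets ending at time $-T_j$ into $n'$ consecutive blocks of length $2M_j+1$. Intersect the sets of each block, project the intersections on $\mathbb R^D$, and apply $A'$ to the projections. Call the result $p_j$, with $p_j=0$ if some intersection is empty. These points have the form (3.6).

For $z\in(\mathbb R^D)^J$, let $q(z)$ be the centerpoint of $z_1,\dots,z_J$. Put $q=q(p)$ and $y_j=\max_{-m<t\le0}f_t(p_j)$. If all the $y_j$ are finite, let

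$$y=\max\Big\{\sum_j\alpha_jy_j:\ \alpha_j\ge0,\ \sum_j\alpha_j=1,\ \sum_j\alpha_jp_j=q\Big\}.\tag{4.1}$$

Otherwise let $y=0$. The output is $(q,y)$. It uses only the last $w_J$ sets. It satisfies (i), because $A'$ does and $q$ is a convex combination of the $p_j$.

*Step 2: the output is not too high.* By Lemma 2.2, the projected block intersections form an admissible sequence for each value of $T_j$. The block that follows time $-T_j$ contains all the times $-m<t\le1$. Hence the event
$$V=\Big\{p_j\in\operatorname{pr}\Big(\bigcap_{-m<t\le1}\Theta_t\Big)\text{ for all }j\Big\}$$
has probability at least $1-J\varepsilon$.

On $V$, choose $y_j'$ such that $(p_j,y_j')$ lies in this intersection. Then $y_j\le y_j'<\infty$. If $\alpha$ attains the maximum in (4.1), the point $(q,\sum_j\alpha_jy_j')$ belongs to $\Theta_1$, and $\sum_j\alpha_jy_j'\ge y$. The fiber of $\Theta_1$ over $q$ is a closed interval. Consequently,

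$$\text{on }V,\qquad(q,y)\notin\Theta_1\ \Longrightarrow\ f_1(q)>y.\tag{4.2}$$

*Step 3: polyhedral functions.* The objects introduced in this step serve only in the analysis. Let $\lambda$ be the kernel of Proposition 3.3. Say that a finite set $\mathcal N$ *pierces* $z\in(\mathbb R^D)^J$ if it meets the convex hull of any $D+1$ terms of $z$. Apply Lemma 4.2 to each choice of $D+1$ factors of $\lambda_u$. We obtain, for each state $u$, a set $\mathcal N(u)$ of at most $\varepsilon^{-\kappa}$ points such that

$$\lambda_u\{z:\mathcal N(u)\text{ pierces }z\}\ge1-\varepsilon/m.\tag{4.3}$$

The bound on its cardinality does not depend on the $M_j$.

For an edge $e$ with states $u,u'$, let $\tilde f(\cdot,e)$ be the convex envelope of the restriction of $f(\cdot,e)$ to $\mathcal N(u)\cup\mathcal N(u')$. Thus $\tilde f(x,e)$ is the minimum of $\sum_a\mu_af(a,e)$ over the representations $x=\sum_a\mu_aa$ as a convex combination of points of this set at which $f(\cdot,e)$ is finite. It equals $+\infty$ if there is no such representation. The function $\tilde f$ is symmetric in $e$, and $\tilde f\ge f$ by convexity.

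We claim that

$$\text{on }V,\text{ if }-m<t\le0\text{ and }\mathcal N(S_t)\text{ pierces }p,\text{ then }\tilde f(q,e_t)\le y.\tag{4.4}$$

Let $\mathcal N'=\mathcal N(S_t)\cap\operatorname{conv}(p_1,\dots,p_J)$. Every closed halfspace containing $q$ contains at least $J/(D+1)=D+1$ terms of $p$. It then contains their convex hull, and hence a point of $\mathcal N'$. By separation, $q$ is a convex combination $\sum_{a\in\mathcal N'}\mu_aa$.

Write each $a\in\mathcal N'$ as a convex combination $\sum_j\alpha_j^ap_j$. Then $f_t(a)\le\sum_j\alpha_j^ay_j<\infty$. The weights $\alpha_j=\sum_a\mu_a\alpha_j^a$ are feasible in (4.1), so
$$\tilde f(q,e_t)\le\sum_a\mu_af_t(a)\le\sum_j\alpha_jy_j\le y.$$
This proves (4.4).

Define $R_t$ and $R_t'$ as in Section 3.3, for the function $\varphi(z,e)=\tilde f(q(z),e)$. Suppose that $V$ occurs, that $\mathcal N(S_t)$ pierces $p$ for all $-m<t\le0$, and that $(q,y)\notin\Theta_1$. By (4.2) and (4.4),
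$$\tilde f(q,e_1)\ge f_1(q)>y\ge\max_{-m<t\le0}\tilde f(q,e_t),$$
which means that $p\in R_1$. Therefore

$$\mathbb P\big((q,y)\notin\Theta_1\big)\le J\varepsilon+\sum_{-m<t\le0}\mathbb P\big(\mathcal N(S_t)\text{ does not pierce }p\big)+\mathbb P(p\in R_1).\tag{4.5}$$

*Step 4: choice of the time scales.* We apply Proposition 3.3 to three kinds of sets:

- the sets $\{z:\mathcal N(S_t)\text{ pierces }z\}$, for $-m<t\le0$;
- the set $R_1$;
- the sets $R_t\cap R_t'$, for $0\le t\le m+1$.

All of them are determined by the edges $e_\tau$ with $-w_0<\tau\le w_0$. Those of the first kind are Boolean combinations of sets $\{z:a\in\operatorname{conv}(z_j:j\in I)\}$, with $a\in\mathcal N(S_t)$ and $|I|=D+1$.

For the others, note that by Carathéodory's theorem $\tilde f(\cdot,e)$ is the minimum of at most $\varepsilon^{-\kappa}$ functions of the form
$$\psi(x)=\min\Big\{\sum_{i=0}^{D+1}\mu_ib_i:\ \mu_i\ge0,\ \sum_i\mu_i=1,\ \sum_i\mu_ia_i=x\Big\},$$
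with parameters $a_i\in\mathbb R^D$ and $b_i\in\mathbb R$. So $R_t$ and $R_t'$ are Boolean combinations of sets $\{z:\psi(q(z))<\infty\}$ and $\{z:\psi(q(z))>\psi'(q(z))\}$.

In every case we have a Boolean combination of at most $N\le\varepsilon^{-\kappa}$ members of one semialgebraic family, and this family depends only on $D$. The number $N$ does not depend on the $M_j$.

Now choose $M_1,\dots,M_J$ in this order. Let $M_j$ be the least integer, not smaller than $w_{j-1}$, for which the $j$-th term on the right of (3.7) is at most $\varepsilon/(mJ)$. Since $J$ depends only on $D$, we obtain $w_J\le\varepsilon^{-\kappa}$. The right-hand side of (3.7) is then at most $\beta=\varepsilon/m\le\varepsilon^3$.

By (4.3), the sum in (4.5) is at most $2\varepsilon$. By Lemma 3.4,
$$\mathbb P(p\in R_1)\le\varepsilon^3+(\varepsilon^3+2\varepsilon^2)^{1/2}\le3\varepsilon.$$
The randomized procedure thus fails with probability at most $(J+5)\varepsilon$.

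*Step 5: removing the randomization.* List the outputs of Step 1 for all values of $(T_1,\dots,T_J)$, and take the centerpoint of this list. Property (i) is preserved, since the centerpoint is a convex combination of the outputs. If the centerpoint is outside the closed convex set $\Theta_1$, then so is a proportion at least $1/(D+2)$ of the list. By Markov's inequality, this has probability at most $(D+2)(J+5)\varepsilon$.

We have obtained a Borel procedure that uses at most $\varepsilon^{-\kappa}$ sets and fails with probability at most $C\varepsilon$. For $n\ge2^\kappa$, take $\varepsilon=n^{-1/\kappa}$ and ignore the older observations. For smaller $n$, output the lexicographic minimum of the last set and enlarge $C$. This completes the induction. $\square$

## 5. Robust stochastic optimization

### 5.1. Approximation results

We return to Problem (1.1). Recall that $v$ is its value and that $v_n$ is the value of the scenario program.

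**Theorem 5.1.** *For each $d\ge1$ there exist $C,c>0$ with the following property. Let $K\subseteq\mathbb R^d$ be nonempty, compact and convex, let $h:K\to\mathbb R$ be continuous and convex, and let $1\le\ell\le n$. There is a measurable $K$-valued function $\hat x_{n,\ell}$ of $n$ closed convex sets, depending only on $K,h,n,\ell$, for which the following holds. Assume that*

(a) *$(S_t)$ is a stationary reversible Markov chain on a standard Borel space, with marginal $\pi$;*

(b) *$\Gamma$ is a random closed convex subset of $\mathbb R^d$ defined on that space, and $\Gamma_t=\Gamma(S_t)$;*

(c) *$K\cap\wedge(\Gamma)\ne\emptyset$.*

*Then $\hat x=\hat x_{n,\ell}(\Gamma_1,\dots,\Gamma_n)$ satisfies $h(\hat x)\le v_n\le v$ almost surely, and*
$$\mathbb P\big(\hat x\notin\Gamma_{n+1}\cap\dots\cap\Gamma_{n+\ell}\big)\le C\,(\ell/n)^c.$$

*Proof.* A solution of (1.1) lies in all the $\Gamma_t$ almost surely, so $v_n\le v$. Let $x_n$ be the lexicographically smallest solution of the scenario program, or a fixed point of $K$ if that program is infeasible. If $\ell=n$, output $x_n$; the bound is then trivial.

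Otherwise put $n'=\lfloor(n-1)/\ell\rfloor$, so that $n'\ge n/(2\ell)$. Consider the following subsets of $\mathbb R^{d+1}$:
$$\Theta_i=\Big\{(s,x):\ x\in K\cap\bigcap_{t=n+(i-1)\ell}^{n+i\ell}\Gamma_t,\quad h(x)\le s\le\max_Kh\Big\}.$$
They are compact and convex, and by (c) they have a common point almost surely. Both endpoints of each time block are included, so $\Theta_i$ is invariant under reversal of the block. By Lemma 2.2, the sequence $(\Theta_i)$ is admissible.

The sets $\Theta_{1-n'},\dots,\Theta_0$ are functions of $\Gamma_1,\dots,\Gamma_n$. Let $(s,x)$ be the point obtained by applying Theorem 4.1 to them. Output $x$ if $x\in K$ and $h(x)\le s$. Output $x_n$ in all other cases, including when one of the sets is empty.

Almost surely, $(v_n,x_n)$ belongs to all these sets. Property (i) gives $s\le v_n$, whence $h(\hat x)\le v_n$ in both cases. If $(s,x)\in\Theta_1$, then $\hat x=x$, and this point satisfies the next $\ell$ constraints. Property (ii) ends the proof. $\square$

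**Example 5.2.** Hypothesis (a) covers independent sequences, stationary birth-and-death chains and stationary Metropolis–Hastings samplers. Because the states are not observed, it also covers the following cases.

(i) Infinite exchangeable sequences. Include in the state the directing measure given by de Finetti's theorem.

(ii) Constraints driven by a stationary Gaussian sequence with covariance $\int_{[-1,1]}a^{|j|}\,\nu(da)$, where $\nu$ is a finite measure. Such a sequence is a function of a Gaussian autoregression whose operator is multiplication by $a$ on $L^2(\nu)$. This operator is self-adjoint, so the autoregression is reversible. The long-memory covariances $(1+|j|)^{-\alpha}$, $0<\alpha\le1$, are of this form.

In the ergodic case, the decision also converges to the solutions of the robust program.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.1, assume that the chain is ergodic, that $\ell_n\to\infty$ and that $\ell_n/n\to0$. Let $\Sigma$ be the solution set of* (1.1). *Then $d(\hat x_{n,\ell_n},\Sigma)\to0$ and $h(\hat x_{n,\ell_n})\to v$ in probability.*

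*Proof.* The representation formula [14, Theorem 4.1] states that, along an ergodic measure-preserving transformation, a random closed convex set with nonempty essential intersection has this essential intersection as the almost sure intersection of its successive values. Hence $\bigcap_{t\ge1}\Gamma_t=\wedge(\Gamma)$ almost surely. The compact sets
$$\Sigma_\ell=\{x\in K\cap\Gamma_1\cap\dots\cap\Gamma_\ell:h(x)\le v\}$$
therefore decrease to $\Sigma$, and $\sup_{x\in\Sigma_\ell}d(x,\Sigma)\to0$ almost surely. By Theorem 5.1, with probability tending to one, $\hat x_{n,\ell_n}$ belongs to the copy of $\Sigma_{\ell_n}$ shifted by $n$ time units. The first assertion follows by stationarity, and the second by continuity of $h$. $\square$

**Remark 5.4.** The chain may be started out of equilibrium. If the law of $S_1$ has a density bounded by $b$ with respect to $\pi$, then the law of the whole trajectory has a density bounded by $b$ with respect to the stationary law. Theorem 5.1 remains true with $C$ replaced by $bC$. Such sequences are asymptotically mean stationary, as in [14].

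### 5.2. Limits of the result

We first show that the scenario solution cannot play the role of $\hat x$.

**Proposition 5.5.** *For each $n\ge1$ and $\varepsilon>0$, there is a problem satisfying the hypotheses of Theorem 5.1, with $d=2$, a linear objective and a finite irreducible chain, such that the scenario solution is unique and violates $\Gamma_{n+1}$ with probability at least $1/2-\varepsilon$.*

*Proof.* Take a connected $\Delta$-regular graph of girth greater than $2n$, which exists by [12]. Number its vertices $1,\dots,N$, and let $(S_t)$ be the stationary simple random walk. For each vertex $u$, let $g_u$ be the piecewise affine function on $[1,N]$ that interpolates the values
$$g_u(j)=Nj^2+\operatorname{dist}(u,j),\qquad j=1,\dots,N.$$
Since distances are less than $N$, this function is convex and strictly increasing. Put $K=[1,N]\times[0,N^3+N]$, $h(s,y)=y$, and
$$\Gamma(u)=\{(s,y)\in K:\ s\ge u,\ y\ge g_u(s)\}.$$
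The point $(N,N^3+N)$ belongs to every $\Gamma(u)$. The unique scenario solution is given by $s=\max_{t\le n}S_t$ and $y=\max_{t\le n}g_{S_t}(s)$.

Suppose that the path $S_1,\dots,S_{n+1}$ does not backtrack. Then $\operatorname{dist}(S_i,S_j)=|i-j|$ along it. Let $\tau\le n$ be the time at which $S_\tau=s$. We have
$$y=Ns^2+\max(\tau-1,\,n-\tau),\qquad g_{S_{n+1}}(s)=Ns^2+n+1-\tau.$$
The next constraint is therefore violated whenever $\tau\le(n+1)/2$. Reversing $S_1,\dots,S_n$ exchanges $\tau$ and $n+1-\tau$. So the probability of violation is at least $\frac12(1-1/\Delta)^n$, and it remains to take $\Delta$ large. $\square$

In this example, a decision that has cost at most $v_n$ and satisfies all the observed constraints must be the scenario solution. Hence any procedure satisfying (1.2) must sometimes violate constraints that it has already seen.

The last result concerns arbitrary procedures. Its first part is the usual bisection obstruction to prediction under general dependence; compare [10].

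**Proposition 5.6.** *Let $K=[0,1]$ and $h=0$, and let $\hat x$ be any measurable function of $\Gamma_1,\dots,\Gamma_n$.*

(i) *For each $\varepsilon>0$, there exist a finite stationary ergodic Markov chain and an interval-valued $\Gamma$, with $K\cap\wedge(\Gamma)\neq\emptyset$, such that $\mathbb P(\hat x\notin\Gamma_{n+1})\ge1/2-\varepsilon$.*

(ii) *There exist such a chain and such a $\Gamma$, with the chain reversible, for which $\mathbb P(\hat x\notin\Gamma_{n+1})\ge1/(6\sqrt n)$.*

*Proof.* The states are $0,\dots,N-1$. Draw $\theta$ uniformly from $\{0,1\}^N$, independently of the chain. Let $\Gamma(k)$ be the interval with address $(\theta_1,\dots,\theta_k)$ in the construction of the ternary Cantor set. These intervals are nested.

On the event $E=\{S_{n+1}>\max_{t\le n}S_t\}$, the observations do not depend on the digit of $\theta$ of rank $S_{n+1}$. The two values of this digit give disjoint intervals $\Gamma_{n+1}$. Hence, for some fixed $\theta$, the probability of violation is at least $\mathbb P(E)/2$.

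For the rotation $k\mapsto k+1$ modulo $N$, we have $\mathbb P(E)=1-n/N$ when $N>n$. This gives (i).

For the simple random walk modulo $N$, the probability of $E$ tends, as $N\to\infty$, to the probability that the walk on $\mathbb Z$ stays positive during $n$ steps. By [13, Chapter III], the latter equals $\frac12\binom{2k}k4^{-k}$ with $k=\lfloor n/2\rfloor$, which is at least $1/(2\sqrt{2n})$. This gives (ii). $\square$

**Remark 5.7.** By Proposition 5.6 (ii), the exponent in Theorem 5.1 cannot exceed $1/2$. For interval constraints, the first step of the induction attains this order. In higher dimension, the exponent produced by our proof decreases very quickly with $d$, and the procedure is not proposed as a practical algorithm. We have not determined the optimal exponent, nor whether it must depend on $d$.
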